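# A Sharp Smoothness Threshold for Generalized Proximal Point Algorithms in Quasiconvex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interior proximal method for a quasiconvex function on the nonnegative orthant can converge to a critical point that is not a solution. We determine how smooth the objective must be for a small set of such points to be avoided from almost every start. Let $n\ge2$, and let the derivatives of order $k$ be locally bounded by $C^{k+1}k!\,\mu_k^k$, where $\mu_k$ is nondecreasing and $\mu_{2k}=O(\mu_k)$. We study the $\varphi$-divergence and separable Bregman algorithms of Brito, Oliveira, Lopes and da Cruz Neto, for objectives bounded below, bounded parameters and $C^3$ kernels with positive second derivative. If $\sum 1/(k\sqrt{\mu_k})=\infty$ and the non-optimal critical points have zero $(n-1)$-dimensional measure, then almost every start gives a minimizing sequence. If the series converges and the parameters stay away from zero, we construct an objective whose only non-optimal critical point attracts an open set. For $\mu_k=\log^\beta(k+e)$ the threshold is $\beta=2$, although quasianalyticity ends at $\beta=1$. For the logarithmic-quadratic algorithm with large parameters, such an example exists already among polynomials of degree six.

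**Keywords:** Interior proximal methods, quasiconvex programming, Denjoy–Carleman classes, saddle point avoidance.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth and quasiconvex, with $n\ge 2$. We are concerned with the problem

$$\text{(P)}\qquad f^*=\inf\{f(x):x\ge0\}$$

and with the interior proximal iteration

$$x^0>0,\qquad x^{k+1}\in\arg\min_{x>0}\{f(x)+\lambda_kd(x,x^k)\},\qquad 0<\lambda_k\le\bar\lambda. \tag{1.1}$$

For quasiconvex objectives, (1.1) was studied in [5, 6] with a logarithmic $\varphi$-divergence and in [14] with separable Bregman distances. Brito, Oliveira, Lopes and da Cruz Neto [4] treat three families together: $\varphi$-divergences (Algorithm A1), second order homogeneous distances such as the logarithmic-quadratic one (A2), and Bregman distances (A3). When (P) is solvable, they obtain convergence to a stationary point $\bar x$, which is a solution if $\nabla f(\bar x)\ne0$ or if $\lambda_k\to0$.

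The remaining possibility is convergence to a *trap*, by which we mean a point $p\ge0$ with $\nabla f(p)=0$ and $f(p)>f^*$. A hypersurface of traps can block the iterates, as it does for $f(x)=(x_1-1)^3$. One may hope that both conditions of [4] can be dropped for almost every $x^0$ when the traps are few, and in particular when there is only one.

Theorems of this type are known for strict saddle points [7, 10, 11]. They do not apply here, because the Hessian vanishes at every trap (Lemma 2.1). The closest work we know is [1], which treats gradient flows near non-strict saddles under conditions on the first nonzero Taylor term. A trap need not have such a term.

We answer the question in the scale of Denjoy–Carleman classes $C\{\mu\}$, whose members have derivatives of order $k$ locally bounded by $C^{k+1}k!\,\mu_k^k$. Throughout, $f$ is bounded below on the orthant and the kernels are $C^3$ with positive second derivative. For A1 and A3, and weights $\mu$ of moderate growth, the deciding condition is

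$$\sum_{k\ge1}\frac1{k\sqrt{\mu_k}}=\infty. \tag{1.2}$$

Under (1.2), if the traps have zero $(n-1)$-dimensional measure, then $f(x^k)\to f^*$ for almost every $x^0$ (Theorem 4.2). If (1.2) fails and $\inf\lambda_k>0$, there is a quasiconvex $f\in C\{\mu\}$ with a single trap, and this trap attracts an open set (Theorem 5.1). Thus the conditions of [4] cannot be replaced by random initialization, even for a function that belongs to every Gevrey class of order greater than one and has only two critical points.

Condition (1.2) is strictly weaker than the Denjoy–Carleman condition for quasianalyticity, $\sum1/(k\mu_k)=\infty$ [9, Theorem 1.3.8]. For $\mu_k=\log^\beta(k+e)$ with $1<\beta\le2$, the class contains nonzero functions of compact support, and yet (1.2) holds. The explanation is a unique continuation property special to quasiconvex functions: vanishing to infinite order spreads along a non-minimal level hypersurface (Theorem 4.1).

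The three algorithms, which have parallel theories in [4], differ on this question. For A2 with large parameters, the only trap of a polynomial can attract an open set (Theorem 5.2).

Section 2 collects three lemmas, and Section 3 describes the algorithms. Section 4 proves the positive results, Section 5 gives the examples, and Section 6 concludes.

We write $|\cdot|$ for the Euclidean norm, $\mathbb R^n_{++}$ for the open orthant and $\mathcal H^s$ for Hausdorff measure. The letter $C$ denotes constants that may change from line to line.

## 2 Preliminary

**Definition 2.1** *A weight is a nondecreasing sequence $\mu=(\mu_k)_{k\ge1}$ with $\mu_1\ge1$. It has moderate growth if $\mu_{2k}\le A\mu_k$ for some $A\ge2$ and all $k$. A function $f\in C^\infty(\mathbb R^n)$ belongs to $C\{\mu\}$ if on each compact set, for some $C$,*

$$|\partial^\alpha f|\le C^{k+1}k!\,\mu_k^k\qquad\text{whenever } |\alpha|=k\ge1.$$

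*We call $f$ flat at $p$ if all its derivatives of positive order vanish at $p$.*

The first lemma rests on the description of quasiconvex forms of odd degree in [2]. We include the short argument.

**Lemma 2.1** *Let $f\in C^\infty(\mathbb R^n)$ be quasiconvex, $c=f(p)>\inf f$ and $S=\{f\le c\}$. If $f$ is not flat at $p$, then its first nonzero Taylor term of positive degree is $\langle\omega,x-p\rangle^m$, with $m$ odd and $\omega\neq0$. Moreover, $\langle\omega,z-p\rangle<0$ for all $z\in\operatorname{int}S$.*

**Proof:** Let $m$ be the degree of this term. The form $P(v)=\lim_{\varepsilon\downarrow0}\varepsilon^{-m}(f(p+\varepsilon v)-c)$ is quasiconvex. It is nonpositive on $S-p$, which has interior points, so $P(v)<0$ for some $v$. An even $m$ would give $P(0)\le\max\{P(v),P(-v)\}<0$. Hence $m$ is odd.

The closed convex cone $\{P\le0\}$ is not $\mathbb R^n$, and together with its opposite it covers $\mathbb R^n$. It is therefore a half-space. Each set $\{P\le t\}$ with $t>0$ is closed, convex and contains this half-space, so it is invariant under translations along the bounding hyperplane. By oddness, $P$ is invariant too. Thus $P=\langle\omega,\cdot\rangle^m$, and the last assertion follows from $S-p\subset\{P\le0\}$. $\square$

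The second lemma adapts Glaeser's inequality for square roots [8] to differences of concave functions.

**Lemma 2.2** *Let $Y_0$ be concave on $(-3\rho,3\rho)$. There is a continuous increasing function $\ell$ on $[0,\rho]$ with the following property. If $Y$ is concave on $(-3\rho,3\rho)$ and $W=Y-Y_0$ satisfies $0\le W\le2$ on $[-2\rho,2\rho]$, then*

$$\big|\sqrt{W(\theta)}-\sqrt{W(\theta')}\big|\le|\ell(\theta)-\ell(\theta')|\qquad(\theta,\theta'\in[0,\rho]).$$

**Proof:** The positive measure $\kappa=-Y_0''$ is finite on $[-2\rho,2\rho]$. For $\theta\in[0,\rho]$ put

$$K(\theta)=1+\sup_{0<h\le\rho}\kappa([\theta-h,\theta+h])/h.$$

By the Hardy–Littlewood inequality [13, Theorem 7.4], the set $\{K>t\}$ has measure at most $C/t$. Hence $\sqrt K$ is integrable.

At almost every $\theta$, both $Y$ and $Y_0$ are differentiable and $K$ is finite. Concavity of $Y$ then gives

$$0\le W(\theta+h)\le W(\theta)+W'(\theta)h+K(\theta)h^2\qquad(|h|\le\rho).$$

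Taking $h=\pm\rho\sqrt{W/(2K)}$ yields $|W'|\le C\sqrt{KW}$, where $C$ depends only on $\rho$. This also holds if $W(\theta)=0$, since then $W'(\theta)=0$. Now integrate the derivative of the Lipschitz function $\sqrt{W+\varepsilon}$ and let $\varepsilon\downarrow0$. The claim follows with $\ell(\theta)=C\int_0^\theta\sqrt K$. $\square$

**Lemma 2.3** *Let $a\ge1$, $\sigma>0$, $k\ge1$ and $g\in C^k[0,4a^2\sigma^2]$. If $|g|\le t$ on $[0,\sigma^2]$, then*

$$\max|g|\le(8ea^2)^kt+(4a^2\sigma^2)^k\max|g^{(k)}|/k!.$$

**Proof:** Interpolate $g$ at the nodes $i\sigma^2/k$, $1\le i\le k$. The second term bounds the interpolation error. The moduli of the Lagrange basis polynomials have sum at most

$$\sum_{i=1}^k\frac{(4a^2k)^{k-1}}{(i-1)!\,(k-i)!}=\frac{(8a^2k)^{k-1}}{(k-1)!}\le(8ea^2)^k.\qquad\square$$

## 3 Algorithm

Let $\Phi$ be the set of strictly convex $C^2$ functions $\varphi$ on $(0,\infty)$ with $\varphi(1)=\varphi'(1)=0$, $\varphi''(1)>0$ and $\varphi'(0^+)=-\infty$. The algorithms of [4] are the following instances of (1.1). The first two kernel classes come from [15] and [3].

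**Algorithm A1** Here $d(x,y)=\sum_iy_i\varphi(x_i/y_i)$, where $\varphi\in\Phi$ and

$$\varphi''(1)(1-1/t)\le\varphi'(t)\le\varphi''(1)\log t\qquad(t>0). \tag{3.1}$$

**Algorithm A2** Here $d(x,y)=\sum_iy_i^2\varphi(x_i/y_i)$ with $\varphi(t)=\varphi_0(t)+\frac\gamma2(t-1)^2$, where $\varphi_0\in\Phi$, $\gamma>\varphi_0''(1)$ and $\varphi_0''(1)(1-1/t)\le\varphi_0'(t)\le\varphi_0''(1)(t-1)$.

**Algorithm A3** Here $d(x,y)=D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$, where $h(x)=\sum_ih_i(x_i)$ is a Bregman function and each $h_i'$ maps $(0,\infty)$ onto $\mathbb R$.

All statements about the algorithms are made under the following assumptions.

(H0) The kernels $\varphi$ and $h_i$ are $C^3$ on $(0,\infty)$, with positive second derivative.

(H1) $f^*>-\infty$.

(H2) $f$ is quasiconvex and $C^\infty$ on $\mathbb R^n$.

Every explicit kernel in [4] satisfies (H0). The iterates exist because $d(\cdot,y)$ is coercive and its $i$th partial derivative tends to $-\infty$ as $x_i\downarrow0$. They need not be unique. For every choice, $f(x^k)$ is nonincreasing and

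$$\nabla f(x^{k+1})+\lambda_k\nabla_1d(x^{k+1},x^k)=0. \tag{3.2}$$

Fix the parameters $\{\lambda_k\}$. A generated sequence *fails* if $\lim f(x^k)>f^*$. We denote by $\mathcal B$ the set of starting points of failing sequences, and by $T$ the set of traps in $\mathbb R^n_{++}$. For A1 we put $h(x)=\sum_ix_i\log x_i$, so that $D_h$ is the Kullback–Leibler distance.

The next proposition is the Fejér argument of [4, 14], with the added observation that the limit is interior.

**Proposition 3.1** *Let $\{x^k\}$ be a failing sequence of A1 or A3. Then $\inf\lambda_k>0$, the sequence converges to some $p\in T$, and*

$$D_h(z,p)\le D_h(z,x^k)\qquad\text{for all } k \text{ and all } z>0\text{ with }f(z)\le f(p). \tag{3.3}$$

**Proof:** Let $c=\lim f(x^k)$, and let $z>0$ satisfy $f(z)\le c$. Quasiconvexity and (3.2) give

$$\langle\nabla_1d(x^{k+1},x^k),z-x^{k+1}\rangle\ge0.$$

The left side is at most a positive multiple of $D_h(z,x^k)-D_h(z,x^{k+1})$. This follows from (3.1) for A1 and from the three-point identity for A3. Hence $D_h(z,x^k)$ is nonincreasing.

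Choose $z_0>0$ with $f(z_0)<c$. Since $\partial_{y_i}D_h(z,y)=h_i''(y_i)(y_i-z_i)$ and $h_i'$ is onto, the sublevel sets of $D_h(z_0,\cdot)$ are compact in $\mathbb R^n_{++}$. There is thus a cluster point $p>0$, and $f(p)=c$. Taking $z=p$ shows that $x^k\to p$, and (3.3) follows. Letting $k\to\infty$ in (3.2) gives $\nabla f(p)=0$.

Finally, $c\le f(z_0)+\lambda_kd(z_0,x^k)$ and $d(z_0,x^k)$ is bounded, so $\inf\lambda_k>0$. $\square$

## 4 Convergence Analysis

We begin with unique continuation. Propagating smallness by polynomial approximation is classical in the study of quasianalytic functions; see [12]. Here we propagate it across a level hypersurface over a distance $\sigma^2$, and convexity converts this gain into a distance $\sigma$ along the hypersurface. This is the source of the square root in (1.2).

**Theorem 4.1** *Let $\mu$ be a weight of moderate growth satisfying (1.2). Let $f\in C\{\mu\}$ be quasiconvex, $c>\inf f$ and $S=\{f\le c\}$. If $f$ is flat at a point of $\partial S$, then it is flat on the whole connected component of $\partial S$ containing that point.*

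**Proof:** The flat points form a closed set, so it suffices to prove that they form an open subset of $\partial S$.

Choose orthonormal coordinates $(u,y)\in\mathbb R^{n-1}\times\mathbb R$ with origin at a flat point of $\partial S$. We may arrange that $(u,-y_0)\in\operatorname{int}S$ for $|u|<3\rho$, for some $y_0,\rho>0$. For $t\ge0$ define the concave functions

$$Y_t(u)=\max\{y\le1:f(u,y)\le c+t\}\qquad(|u|<3\rho).$$

Then $Y_0(0)=0$, and near the origin $\partial S$ is the graph of $Y_0$. Shrink $\rho$ so that $|Y_0|\le1/2$ for $|u|\le2\rho$. Fix a unit vector $v\in\mathbb R^{n-1}$ and put

$$W_t(\theta)=Y_t(\theta v)-Y_0(\theta v),\qquad g_\theta(s)=f(\theta v,Y_0(\theta v)+s)-c.$$

Lemma 2.2 applies to all the functions $W_t$ with the same $\ell$. For $\theta\in[0,\rho]$ and $s\in[0,1/2]$ we have $g_\theta(s)\ge0$, and

$$W_t(\theta)\ge s\iff g_\theta\le t\text{ on }[0,s]. \tag{4.1}$$

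There is also $C_0\ge1$ such that $|g_\theta^{(k)}(s)|\le C_0^kk!\,\mu_k^k$ for all these $\theta,s$ and all $k\ge1$.

Let $A$ be as in Definition 2.1. Put $b=2^l$ and $a=A^{l/2}$, with the integer $l\geq1$ so large that $8ea^2e^{-b}\le e^{-2}$. Choose $\varepsilon>0$ with $4a^2C_0\varepsilon^2\le e^{-2}$. For $j\ge0$ set

$$t_j=\exp(-b^{j+1}),\qquad\sigma_j=\varepsilon\,\mu_{b^{j+1}}^{-1/2}.$$

Then $\sigma_{j-1}\le a\sigma_j$ and $4a^2\sigma_j^2\le1/2$. By (1.2) and Cauchy condensation, $\sum\sigma_j=\infty$.

Let $Q(j,\theta)$ be the statement $W_{t_j}(\theta)\ge\sigma_j^2$. Since $g_0$ vanishes to infinite order at $0$, Taylor's formula of order $b^{j+1}$ gives $g_0\le(C_0\varepsilon^2)^{b^{j+1}}\le t_j$ on $[0,\sigma_j^2]$. Thus $Q(j,0)$ holds for every $j$.

Suppose that $Q(j,\theta)$ holds with $j\ge1$. By (4.1) and Lemma 2.3 with $k=b^j$,

$$g_\theta\le(8ea^2)^ke^{-bk}+(4a^2C_0\varepsilon^2)^k\le2e^{-2k}\le t_{j-1}\quad\text{on }[0,4a^2\sigma_j^2].$$

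Hence $\sqrt{W_{t_{j-1}}(\theta)}\ge2a\sigma_j\ge\sigma_{j-1}+\sigma_j$. Lemma 2.2 now gives

$$Q(j,\theta)\ \text{ and }\ |\ell(\theta')-\ell(\theta)|\le\sigma_j\quad\Longrightarrow\quad Q(j-1,\theta'). \tag{4.2}$$

Given $j$ and $\theta\in[0,\rho]$, choose $i>j$ with $\sigma_{j+1}+\dots+\sigma_i\ge\ell(\theta)-\ell(0)$. Starting from $Q(i,0)$ and applying (4.2) repeatedly, we reach $Q(j,\theta)$.

It follows that $0\le g_\theta(\sigma_0^2a^{-2j})\le\exp(-b^{j+1})$ for all $j$, so $g_\theta$ vanishes to infinite order at $0$. If $f$ were not flat at $(\theta v,Y_0(\theta v))$, Lemma 2.1 with $z=(\theta v,-y_0)$ would give $g_\theta(s)\sim\omega_n^ms^m$ with $\omega_n>0$, a contradiction. As $v$ and $\theta$ are arbitrary, the proof is complete. $\square$

For traps that are not flat, the following estimate takes the place of a stable manifold theorem.

**Proposition 4.1** *For A1 or A3, suppose that $\mathcal H^{n-1}(T)=0$ and that $f$ is flat at no point of $T$. Then $\mathcal B$ has Lebesgue measure zero.*

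**Proof:** By Proposition 3.1 we may assume $\inf\lambda_k>0$. Solving (3.2) for $x^k$ gives $x^k=G_k(x^{k+1})$, where $G_k(x)=G(x,\nabla f(x)/\lambda_k)$ and the $i$th component of $G(x,q)$ is

$$x_i/(\varphi')^{-1}(-q_i)\quad\text{for A1},\qquad(h_i')^{-1}(h_i'(x_i)+q_i)\quad\text{for A3}.$$

By (H0), $G$ is $C^2$ on its open domain. We can write $G(x,q)=x+B(x,q)q$, where $B$ is $C^1$ and $B(x,0)$ is positive diagonal.

*Step 1: one sequence.* Let a failing sequence converge to $p$. Take $m\ge3$ and $\omega$ from Lemma 2.1, and put $\rho_k=|x^k-p|$, $y_k=\langle\omega,x^k-p\rangle$ and $B_0=B(p,0)$. Inequality (3.3) reads

$$\langle\nabla h(x^k)-\nabla h(p),z-p\rangle\le D_h(p,x^k)=O(\rho_k^2).$$

It applies to $z=p+tv$ whenever $\langle\omega,v\rangle<0$ and $t>0$ is small. Hence, for every cluster point $v_\infty$ of the unit vectors $(x^k-p)/\rho_k$, the vector $\nabla^2h(p)v_\infty$ is a positive multiple of $\omega$. In particular $\langle\omega,v_\infty\rangle>0$. Therefore, for some integer $M$,

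$$y_k\ge\rho_k/M\quad\text{for all large }k. \tag{4.3}$$

Enlarge $M$ so that it bounds $|\omega|$, $1/|\omega|$, $\|B_0\|$ and $\|B_0^{-1}\|$. Enlarging it again, Taylor expansion of $\nabla f$ and $\nabla^2f$ gives, for all $k$ and $|x-p|\le1/M$,

$$G_k(x)=x+\frac m{\lambda_k}\langle\omega,x-p\rangle^{m-1}B_0\omega+R_k(x),\qquad\|DR_k(x)\|\le M|x-p|^{m-1}, \tag{4.4}$$

with $R_k(p)=0$. From (4.3), (4.4) and $\lambda_k\le\bar\lambda$ we get $\rho_{k+1}^{m-1}\le C(y_k-y_{k+1})$ for large $k$. Thus $\sum\rho_k^{m-1}<\infty$.

Let $\varepsilon=\varepsilon(m,M)>0$ be small, as required below. Choose $k_0$ such that (4.3) holds for $k\ge k_0$ and $\sum_{k\ge k_0}\rho_k^{m-1}\le\varepsilon$. By (4.4), $\rho_k\le2\rho_{k+1}$ for $k\ge k_0$. Choose a rational vector $\bar\omega$ with $|\bar\omega-\omega|\le\varepsilon$. We call $(m,M,k_0,\bar\omega)$ the *label* of the sequence. There are countably many labels.

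*Step 2: two sequences.* Consider a second failing sequence with the same label, marked by tildes, and put $\delta_k=\tilde x^k-x^k$. We claim that

$$|\delta_{k_0}|\le C\big(|\tilde p-p|+|\langle\bar\omega,\delta_{k_0}\rangle|\big). \tag{4.5}$$

In this step $C$ depends only on $m$, $M$ and the parameters.

Let $N\le\infty$ be the first index $k\ge k_0$ with $\rho_k+\tilde\rho_k\le2M^2|\tilde p-p|$. If $N=k_0$, then (4.5) is immediate. Otherwise, for $k_0\le k<N$,

$$\langle\omega,x^k-p\rangle+\langle\omega,\tilde x^k-p\rangle\ge\frac{\rho_k+\tilde\rho_k}{2M}-M|\tilde p-p|\ge0,$$

and both iterates lie within $2(\rho_k+\tilde\rho_k)$ of $p$. The divided difference of the even power $y^{m-1}$ is nonnegative at two points with nonnegative sum. Hence, for $k_0\le k<N-1$, (4.4) gives

$$\delta_k=\delta_{k+1}+\beta_k\langle\omega,\delta_{k+1}\rangle B_0\omega+r_k,\qquad\beta_k\ge0,\qquad|r_k|\le C(\rho_{k+1}^{m-1}+\tilde\rho_{k+1}^{m-1})|\delta_{k+1}|.$$

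Fix a finite $k_1\in[k_0,N)$ and let $\Delta=\max_{k_0\le k\le k_1}|\delta_k|$. Let $\pi$ be the projection onto $\omega^\perp$ along $B_0\omega$. We estimate $\langle\omega,\delta_k\rangle$ forwards from $k_0$, using $\beta_k\ge0$, and $\pi\delta_k$ backwards from $k_1$. For $k_0\le k\le k_1$ this yields

$$|\langle\omega,\delta_k\rangle|\le|\langle\omega,\delta_{k_0}\rangle|+C\varepsilon\Delta,\qquad|\pi\delta_k|\le|\pi\delta_{k_1}|+C\varepsilon\Delta.$$

Therefore $\Delta\le C(|\langle\bar\omega,\delta_{k_0}\rangle|+|\delta_{k_1}|+\varepsilon\Delta)$, and for small $\varepsilon$ the last term can be absorbed. If $N<\infty$, take $k_1=N-1$, for which $|\delta_{k_1}|\le(4M^2+1)|\tilde p-p|$. If $N=\infty$, then $p=\tilde p$ and we let $k_1\to\infty$. This proves (4.5).

*Step 3: conclusion.* By (4.5), among sequences with a given label, $x^{k_0}$ is a Lipschitz function of $(p,\langle\bar\omega,x^{k_0}\rangle)\in T\times\mathbb R$. Since $\mathcal H^n(T\times\mathbb R)=0$, these points form a null set. The corresponding starting points are their images under the locally Lipschitz map $G_0\circ\dots\circ G_{k_0-1}$. Taking the union over all labels finishes the proof. $\square$

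**Theorem 4.2** *Assume (H0)–(H2). Let $f\in C\{\mu\}$, where $\mu$ has moderate growth and satisfies (1.2), and suppose that $\mathcal H^{n-1}(T)=0$. Fix A1 or A3 and parameters $0<\lambda_k\le\bar\lambda$. Then, for almost every $x^0>0$, every generated sequence satisfies $f(x^k)\to f^*$.*

**Proof:** By Proposition 4.1 it suffices to exclude flat points of $T$. Suppose that $p\in T$ is flat, and put $c=f(p)$ and $S=\{f\le c\}$.

If $p\in\partial S$, Theorem 4.1 shows that $T$ contains a neighborhood of $p$ in the convex hypersurface $\partial S$. If $p\in\operatorname{int}S$, separate $p$ from the open convex set $\{f<c\}$. Then $f=c$ on an open half-ball centered at $p$, which is therefore contained in $T$. In both cases $\mathcal H^{n-1}(T)>0$, a contradiction. $\square$

## 5 Counterexamples

Let $\mu$ be any weight for which (1.2) fails. We first build a function of two variables whose level curves have uniformly bounded curvature, although it is extremely small along half of its zero level. Bending these curves will give quasiconvexity, and a corner in the zero sublevel set will collect the iterates.

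The function $\sigma(J)=\mu_{\lceil e^J\rceil}^{-1/2}$ is nonincreasing and integrable on $[0,\infty)$. Put $c_2=1$ and $c_i=\sigma(2^{i-1})$ for $i\ge3$, so that $\sum2^ic_i<\infty$. Define the entire functions

$$s(J)=\sum_{i\ge2}c_i\,e^{1-J/2^i},\qquad I(J)=\sum_{i\ge2}2^ic_i\,e^{1-J/2^i},$$

and let $\eta=s'/s$. For $J\ge0$ we have $s(J)\ge\sigma(J)$, as is seen from the first term with $2^i\ge J$. On the real line,

$$I'=-s,\quad I\ge4s,\quad-\tfrac14\le\eta<0,\quad|\eta'|\le\tfrac1{16},\quad s(\log k)^{-2}\le\mu_k\ \ (k\geq 1). \tag{5.1}$$

Put $r(J,w)=(w^2s^{-2}+s^2)^{1/2}$ and $\Xi(J,w)=I-r$. Since $r\ge s$,

$$\partial_J\Xi=-s+\eta r-2\eta s^2/r\le-s/2-|\eta|r. \tag{5.2}$$

Thus $\Xi(\cdot,w)$ decreases from $+\infty$ to $-\infty$ if $w\ne0$, and from $+\infty$ to $0$ if $w=0$. Let $\Sigma=\{(w,X):w=0,\ X\le0\}$. The equation $\Xi(J,w)=X$ defines an analytic function $J(w,X)$ on $\mathbb R^2\setminus\Sigma$, which tends to $+\infty$ at the points of $\Sigma$.

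Together with $\nu=w/(sr)$, this function gives analytic coordinates $(J,\nu)\in\mathbb R\times(-1,1)$ on $\mathbb R^2\setminus\Sigma$. Their inverse is

$$w=\frac{s^2\nu}{\sqrt{1-\nu^2}},\qquad X=I-\frac s{\sqrt{1-\nu^2}}. \tag{5.3}$$

Next, let

$$E(\zeta)=\cosh\sqrt\zeta-\cos\sqrt\zeta=2\sum_{i\ge0}\frac{\zeta^{2i+1}}{(4i+2)!}.$$

This function is entire and odd, $E'>0$ on $\mathbb R$, and $|E(\zeta)|\le2e^{\sqrt{|\zeta|}}$ on $\mathbb C$. The quotient $\psi=E/E'$ satisfies $\psi(v^2)=2v(\cosh v-\cos v)/(\sinh v+\sin v)$. Its behavior at $0$ and at $\infty$ shows that, for some $c_0>0$,

$$c_0\min\{\zeta,\sqrt\zeta\}\le\psi(\zeta)\le C\sqrt\zeta,\qquad|\psi(\zeta)\psi'(\zeta)|\le C\qquad(\zeta>0). \tag{5.4}$$

Fix $\kappa\ge\max\{8,3/c_0\}$, write $L=1+e^J$, and define

$$F(w,X)=e^{-\kappa(L+J)}E(L^2\nu)\quad\text{off }\Sigma,\qquad F=0\quad\text{on }\Sigma. \tag{5.5}$$

Then $F$ is continuous, is odd in $w$, and has the sign of $w$.

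**Lemma 5.1** *For every $t\in\mathbb R$ there is a smooth function $W_t$ on $\mathbb R$ with $\{F\le t\}=\{w\le W_t(X)\}$. For a constant $C_1$ independent of $t$, we have $|W_t''|\le C_1$, and $|W_t'|\le C_1s(J)$ at the points of the graph outside $\Sigma$. Moreover, $\partial_wF>0$ off $\Sigma$.*

**Proof:** We take $W_0=0$. By oddness it is enough to describe the level $\{F=t\}$ for $t>0$. It is the part of the curve

$$\nu=N(J):=L^{-2}E^{-1}\big(te^{\kappa(L+J)}\big)$$

on which $N<1$. Put $\zeta=L^2N$. Since $(L+J)'=L$, we have $\zeta'=\kappa L\psi(\zeta)$, and hence

$$N'=\frac{\kappa\psi}L-\frac{2Ne^J}L,\qquad N''=\kappa^2\psi\psi'-\frac{\kappa\psi e^J}{L^2}-\frac{2N'e^J}L-\frac{2Ne^J}{L^2}.$$

Wherever $N\le1$, (5.4) gives $N\le N'\le C$ and $|N''|\le C$, uniformly in $t$. Also $N\to0$ as $J\to-\infty$. The level therefore corresponds to an interval $(-\infty,J_t)$, with $J_t$ finite and $N(J_t)=1$.

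Differentiating (5.3) along the level gives

$$\frac{dw}{dJ}=\frac{s^2U}{(1-N^2)^{3/2}},\qquad\frac{dX}{dJ}=-\frac{sV}{(1-N^2)^{3/2}},$$

where

$$U=N'+2\eta N(1-N^2),\qquad V=NN'+(1-N^2)^{3/2}+\eta(1-N^2).$$

The functions $U,V,U',V'$ are bounded uniformly in $t$, and

$$V\ge N^2+(1-N^2)^2-\tfrac14\ge\tfrac12.$$

So $dX/dJ\le-s/2$. Together with (5.3), this shows that $X$ decreases from $+\infty$ to $-\infty$. The level is thus a graph $w=W_t(X)$ over $\mathbb R$, with slope $-sU/V$. The slope and its derivative in $J$ are both $O(s)$. Dividing the latter by $dX/dJ$ gives the bound on $W_t''$.

Each line $X=\text{const}$ meets each level exactly once. Hence $F(\cdot,X)$ is a continuous bijection with the sign of $w$, and so it is increasing. Off $\Sigma$, the gradient of $F$ is nonzero because $\partial_\nu F>0$, and it is normal to a graph of finite slope. Therefore $\partial_wF>0$. $\square$

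**Theorem 5.1** *Let $n\ge2$, let $\mu$ be a weight with $\sum1/(k\sqrt{\mu_k})<\infty$, and let $\lambda_*>0$. Fix any of A1, A2, A3 satisfying (H0). There are a quasiconvex $f\in C\{\mu\}$ and a nonempty open set $\Gamma\subset\mathbb R^n_{++}$ such that:*

(i) *$f$ has exactly two critical points, its global minimizer and a trap $p$. Both lie in $\mathbb R^n_{++}$, and $f$ is real analytic except at $p$.*

(ii) *If $\lambda_*\le\lambda_k\le\bar\lambda$ for all $k$, every generated sequence starting in $\Gamma$ converges to $p$.*

**Proof:** Let $p=(1,\dots,1)$. For each algorithm, the mean value theorem gives a positive diagonal matrix $\Lambda$ with

$$\nabla_1d(x,x')=(\Lambda+o(1))(x-x')\qquad\text{as }x,x'\to p. \tag{5.6}$$

We work in the coordinates $z=\Lambda^{1/2}(x-p)=(u,y)\in\mathbb R^{n-1}\times\mathbb R$. For a large constant $K>C_1$, put

$$q(z)=\sqrt{4|u|^2+y^2/4},\qquad w(z)=y+q(z)+K|z|^2,\qquad f_0(z)=F(w(z),-y).$$

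The function $f$ will be a small positive multiple of $f_0$. If $w(z)=0$ and $z\ne0$, then $y<0$. So $(w(z),-y)\in\Sigma$ only for $z=0$, and $f_0$ is analytic elsewhere. As $z\to0$, we have $J\to\infty$ and $s\to0$.

*Step 1: quasiconvexity and critical points.* By Lemma 5.1, $\{f_0\le t\}=\{\Psi_t\le0\}$, where $\Psi_t(z)=w(z)-W_t(-y)$ is strongly convex. Hence $f_0$ is quasiconvex with compact sublevel sets. For $z\ne0$ and $t=f_0(z)$,

$$\nabla f_0(z)=(\partial_wF)\,\nabla\Psi_t(z). \tag{5.7}$$

If this vanishes, then $\{f_0\le t\}=\{z\}$, so $z$ is the unique global minimizer. The set $\{f_0<0\}=\{w<0\}$ is nonempty and lies in the ball $|z|\le1/(2K)$. For large $K$ this ball corresponds to a subset of the open orthant. In particular, $z=0$ is not optimal for (P).

*Step 2: smoothness.* Fix a small real $z\ne0$, so that $J\ge0$ and $s\le1$, and put $X=-y$. From $4s\le I=X+r\le|X|+|w|/s+s$ we obtain $s^2\le C|z|$. The function $w$ extends holomorphically, with bounded gradient, to a complex ball about $z$ of radius proportional to $|z|$. We claim that $f_0$ extends to a ball of radius proportional to $s^2$, with modulus at most $Ce^{-L}$.

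Let $\varepsilon>0$ be a small constant, and consider complex $J_*,w_*$ with $|J_*-J|\le\varepsilon$ and $|w_*-w|\le\varepsilon s^2$. Both $s$ and $-s'$ are positive combinations of exponentials with rates at most $1/4$. Consequently, passing from $(J,w)$ to $(J_*,w_*)$ multiplies each of $s,\eta,r$ by $1+O(\varepsilon)$. The moduli of the three terms of $\partial_J\Xi$ in (5.2) sum to at most $3|\partial_J\Xi|$. Therefore

$$\partial_J\Xi(J_*,w_*)=(1+O(\varepsilon))\,\partial_J\Xi(J,w),\qquad|\partial_w\Xi(J_*,w_*)|\le C/s.$$

Now let $|z_*-z|\le\varepsilon's^2$ with $\varepsilon'\ll\varepsilon$, and put $w_*=w(z_*)$ and $X_*=-y_*$. The map

$$J_*\mapsto J_*-\frac{\Xi(J_*,w_*)-X_*}{\partial_J\Xi(J,w)}$$

has Lipschitz constant at most $1/2$ on the disc $|J_*-J|\le\varepsilon$. It moves the center by at most $C\varepsilon'\le\varepsilon/2$. Its fixed point is thus a holomorphic extension of $J$. The corresponding values satisfy $|L_*-L|\le L/2$ and $|\nu_*|\le2$. By (5.5),

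$$|f_0(z_*)|\le C\exp(-\kappa L/2+3L)\le Ce^{-L},$$

as claimed.

Cauchy's inequalities now give $|\partial^\alpha f_0(z)|\le C^{k+1}k!\,s^{-2k}e^{-L}$ for $|\alpha|=k\ge1$. If $J\le\log k$, then $s^{-2k}\le\mu_k^k$ by (5.1). If $J>\log k$, then $\eta\ge-1/4$ gives $s^{-2k}\le\mu_k^k(e^J/k)^{k/2}\le\mu_k^ke^{L/2}$. In both cases,

$$|\partial^\alpha f_0(z)|\le C^{k+1}k!\,\mu_k^k\,e^{-L/2}.$$

Since $L\to\infty$ as $z\to0$, the function $f_0$ is smooth and flat at $0$, and it belongs to $C\{\mu\}$. This proves (i).

*Step 3: the iterates.* Let $\Gamma=\{|u|<y<\delta\}$, with $\delta>0$ small. By convexity of $d(\cdot,x')$ and compactness, $d(x,x')$ has a positive lower bound when $x'\in\Gamma$ and $x$ lies outside the ball $|z|<3\delta$. Also,

$$\lambda_*d(x^{k+1},x^k)\le f(x^k)-f^*.$$

Hence, if $f$ is a sufficiently small multiple of $f_0$, then $z^k\in\Gamma$ implies $|z^{k+1}|<3\delta$. By (3.2), (5.6) and flatness, we may also ensure that $|z^{k+1}-z^k|\le|z^{k+1}|^2$. In particular $z^{k+1}\ne0$.

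By (5.7) and the slope bound in Lemma 5.1, $\nabla f$ is a positive multiple of $\nabla(y+q)+o(1)$ as $z\to0$. The field $\nabla(y+q)$ is continuous off the origin, homogeneous of degree zero and of norm at least $1/2$. Write $z^k=(u,y)$ and $q=q(z^k)$. For $\delta$ small enough, independently of the multiple chosen, (3.2) and (5.6) become

$$u^{k+1}=u-\tau\Big(\frac{4u}q+\epsilon_1\Big),\qquad y^{k+1}=y-\tau\Big(1+\frac y{4q}+\epsilon_2\Big),$$

with $0<\tau\le Cy^2$ and $|\epsilon_1|,|\epsilon_2|\le0.05$.

On $\Gamma$ we have $y/2\le q\le2.1y$. If $|u|\le0.9y$, then $|u^{k+1}|<y^{k+1}$ because $\tau=O(y^2)$. If $|u|>0.9y$, then $4|u|/q>1.7$ and $1+y/(4q)\le1.5$, so $y-|u|$ increases. In either case $y^{k+1}\le y-\tau/2$.

Thus the sequence stays in $\Gamma$, its steps are summable, and it converges to a point of $\overline\Gamma$. By (3.2) the limit is critical. Since $f\ge0>f^*$ on $\overline\Gamma$, the limit is $p$. $\square$

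**Corollary 5.1** *Let $n\ge2$ and let $\mu$ be a weight of moderate growth. Fix A1 or A3 satisfying (H0), with parameters bounded above and away from zero. The following are equivalent:*

(i) *Condition (1.2) holds.*

(ii) *$\mathcal B$ is null for every quasiconvex $f\in C\{\mu\}$ with $f^*>-\infty$ and $\mathcal H^{n-1}(T)=0$.*

(iii) *$\mathcal B$ has empty interior for every quasiconvex $f\in C\{\mu\}$ with $f^*>-\infty$ and exactly one trap.*

**Proof:** Theorem 4.2 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Theorem 5.1 gives (iii)⇒(i). $\square$

Algorithm A2 cannot be added to this corollary, because its failing sequences can approach the boundary.

**Theorem 5.2** *Let $n\ge2$, $u=(x_2,\dots,x_n)$ and*

$$w=x_1+\dots+x_n-1+5|u|^2,\qquad f(x)=w^3+|u|^4w.$$

*Then $f$ is quasiconvex, (P) has a solution, and the only critical point of $f$ is the trap $p=(1,0,\dots,0)$. Under (H0), no sequence generated by A1 or A3 fails. For A2 there are $\lambda_*>0$ and a nonempty open set from which every generated sequence converges to $p$, whenever $\lambda_*\le\lambda_k\le\bar\lambda$.*

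**Proof:** For $t\ne0$, let $W(\rho)$ be the real root of $W^3+\rho^2W=t$. It is smooth in $\rho$. With $g=W/\rho$ for $\rho>0$,

$$W'=\frac{-2g}{1+3g^2},\qquad\rho W''=\frac{6g(1-3g^2)(1+g^2)}{(1+3g^2)^3}.$$

So $|W'|\le1/\sqrt3$ and $|\rho W''|\le\sqrt3$. The Hessian of $W(|u|^2)$ therefore has norm at most $2/\sqrt3+4\sqrt3<10$, and $\{f\le t\}=\{w\le W(|u|^2)\}$ is convex.

The set $\{f\le0\}=\{w\le0\}$ is also convex, and its intersection with the orthant is nonempty and compact. Hence (P) has a solution. The derivative $\partial_1f=3w^2+|u|^4$ vanishes only at $p$, where $\nabla f=0$, and $f(0)=-1<f(p)$. Since $p$ is on the boundary, Proposition 3.1 settles A1 and A3.

For A2 we have $\varphi''\ge\gamma$, so

$$d(x,x')\ge\tfrac\gamma2|x-x'|^2,\qquad|\nabla_1d(x,x')|\ge\gamma|x-x'|.$$

Write $y=x_1-1$ and let $\Gamma=\{0<y<\delta,\ 0<x_i<y/2\text{ for }i\ge2\}$. Let $x\in\Gamma$ be an iterate and $x^+$ its successor.

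For large $\lambda_*$, the first inequality keeps $x^+$ close to $x$. The second, with (3.2), gives $|x^+-x|\le C|x^+-p|^2/\lambda_*$, and hence $|x^+-x|=O(y^2)$. Consequently $w(x^+)$ is comparable to $y$, and $\partial_if(x^+)=3w(x^+)^2(1+O(y))$ for every $i$.

Put $\tau=3w(x^+)^2/(\lambda_k\varphi''(1))$. The first coordinate of (3.2) gives $y^+=y-\tau(1+O(y))$. The kernel of A2 satisfies the left inequality in (3.1). So for $i\ge2$ and small $\delta$,

$$\frac{x_i}{x_i^+}\ge1+\frac\tau{x_i}(1+O(y))\ge1+\frac{3\tau}{2y}\ge\frac y{y^+}.$$

Thus $\Gamma$ is invariant. Finally, $\tau\ge y^2/(C\bar\lambda)$, so $y$ decreases to $0$ and the sequence converges to $p$. $\square$

## 6 Conclusions and future work

For A1 and A3 with kernels satisfying (H0) and parameters bounded above and away from zero, the series $\sum1/(k\sqrt{\mu_k})$ decides, among classes of moderate growth, whether the only trap of a quasiconvex function can attract an open set. When it diverges, the two sufficient conditions of [4] can be replaced, for almost every start, by the requirement that the traps have zero $(n-1)$-dimensional measure. When it converges, they cannot. For A2 this replacement fails even for polynomials.

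Two questions remain. We do not know the exact criterion for weights without moderate growth, an assumption used only in the positive results. It would also be useful to estimate how many iterations a randomly started sequence spends near a trap before passing it.

## References

[1] Achour, E.M., Hryniewicz, U.L. and Westdickenberg, M. Avoidance of non-strict saddle points by blow-up. arXiv:2511.23268.

[2] Ahmadi, A.A., Olshevsky, A., Parrilo, P.A. and Tsitsiklis, J.N. NP-hardness of deciding convexity of quartic polynomials and related problems. Mathematical Programming, 137 (2013), 453-476.

[3] Auslender, A., Teboulle, M. and Ben-Tiba, S. Interior proximal and multiplier methods based on second order homogeneous kernels. Mathematics of Operations Research, 24 (1999), 645-668.

[4] Brito, A.S., Oliveira, P.R., Lopes, J.O. and da Cruz Neto, J.X. Generalized proximal point algorithms for quasiconvex programming. Preprint.

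[5] Chen, J.-S. and Pan, S. A proximal-like algorithm for a class of nonconvex programming. Pacific Journal of Optimization, 4 (2008), 319-333.

[6] Cunha, F.G.M., da Cruz Neto, J.X. and Oliveira, P.R. A proximal point algorithm with a φ-divergence for quasiconvex programming. Optimization, 59 (2010).

[7] Davis, D. and Drusvyatskiy, D. Proximal methods avoid active strict saddles of weakly convex functions. arXiv:1912.07146.

[8] Glaeser, G. Racine carrée d'une fonction différentiable. Annales de l'Institut Fourier, 13 (1963), 203-210.

[9] Hörmander, L. The Analysis of Linear Partial Differential Operators I. Springer, 1983.

[10] Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I. and Recht, B. First-order methods almost always avoid saddle points. arXiv:1710.07406.

[11] Muşat, A.-A. and Boumal, N. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.

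[12] Nazarov, F., Sodin, M. and Volberg, A. Lower bounds for quasianalytic functions, I. How to control smooth functions. Mathematica Scandinavica, 95 (2004), 59-79.

[13] Rudin, W. Real and Complex Analysis, third edition. McGraw-Hill, 1987.

[14] Souza, S.S., Oliveira, P.R., da Cruz Neto, J.X. and Soubeyran, A. A proximal method with separable Bregman distances for quasiconvex minimization over the nonnegative orthant. European Journal of Operational Research, 201 (2010), 365-376.

[15] Teboulle, M. Convergence of proximal-like algorithms. SIAM Journal on Optimization, 7 (1997), 1069-1083.
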